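# On solutions of the defocusing MKdV and NLS equations with a prescribed past and a prescribed future

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $q^-,q^+$ be nonzero Schwartz solutions on the line, both of the real defocusing modified Korteweg–de Vries equation or both of the defocusing cubic Schrödinger equation. By the Zakharov–Manakov asymptotics, the past of a Schwartz solution determines its future. We show that this is false for solutions of finite mass.

First, an $L^2$ solution $\tilde q$ with
$$\|\tilde q(t)-q^\pm(t)\|_{L^2}\to0,\qquad t\to\pm\infty,$$
exists if and only if the reflection coefficients of $q^\pm$ have the same modulus. There is then a continuum of such solutions, smooth and bounded in every $H^s$. In particular, the final state problem has no unconditional uniqueness at any nonzero Schwartz solution. Second, uniqueness is restored if the initial mass in $|x|>L$ is $o(1/\log L)$, and this threshold is sharp. Third, it is also restored if the convergence has the rate $o((\log t)^{-1/2})$.

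**Contents**

1. Introduction
2. Solutions of finite mass, and proof of (a)
3. Local analysis in the spectral variable
4. Analysis for $t\to\pm\infty$
5. Construction of the reflection coefficient, and proof of (b), (c)
6. Estimate of the phase, and proof of (d)
7. One-pager on the Zakharov–Shabat system

## 1. Introduction

Let $R(k)$ be a Schwartz function with $r_0:=\sup|R|<1$, and let $\omega(k)$ be either $4k^3$ or $2k^2$. Put
$$\theta(x,t;k)=kx+t\omega(k),\qquad \rho=R\,e^{2i\theta}.$$

**Riemann–Hilbert problem 1.** Find a $2\times2$ matrix $\mathbf M(x,t;k)$ such that:

- $\mathbf M$ is analytic in $k\in\mathbb C\setminus\mathbb R$, with continuous boundary values;
- $\mathbf M_-=\mathbf M_+\begin{pmatrix}1&\bar\rho\\-\rho&1-|\rho|^2\end{pmatrix}$ on $\mathbb R$;
- $\mathbf M\to\mathbf 1$ as $k\to\infty$.

The function $q=-2i\lim_{k\to\infty}k\,\mathbf M_{12}$ solves
$$q_t-6q^2q_x+q_{xxx}=0\quad(q\text{ real}),\qquad\text{if }\omega=4k^3\text{ and }R(-k)=\overline{R(k)},\tag{MKdV}$$
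$$iq_t+q_{xx}-2|q|^2q=0,\qquad\text{if }\omega=2k^2.\tag{NLS}$$
Every Schwartz solution arises in this way, and $R$ is its reflection coefficient (see Section 7). We treat the two equations together. Put $\Sigma=(0,\infty)$ for MKdV and $\Sigma=\mathbb R$ for NLS, and
$$\Omega=\{k\in\Sigma:R(k)\neq0\},\qquad |a|^{-2}=1-|R|^2 .$$
The stationary point $k_0\in\Sigma$ is related to $x$ by $x=-t\omega'(k_0)$. The long time behaviour was predicted for NLS by Zakharov and Manakov [ZM], and is as follows.

**Theorem 1** (Deift, Zhou [DZ]; Deift, Its, Zhou [DIZ]). *As $t\to\pm\infty$, uniformly for $k_0$ in compact subsets of $\Omega$,*
$$q=Z+\bar Z+o(|t|^{-1/2})\ \ \text{for MKdV},\qquad \bar q=Z+o(|t|^{-1/2})\ \ \text{for NLS},$$
*where*
$$Z=\Big(\frac{2\log|a(k_0)|}{\pi|t|\,\omega''(k_0)}\Big)^{1/2}\exp i\big(2\theta(x,t;k_0)+\nu_\pm(k_0)\log|t|+\varphi_\pm(k_0)\big).$$
*The functions $\nu_\pm,\varphi_\pm$ are real and smooth on $\Omega$. Both $\nu_\pm$ and $\varphi_\pm-\arg R$ are determined by $|R|$.*

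Thus either of the two asymptotics determines $R$, and with it the Schwartz solution. Minakov [M] proposed to use long time asymptotics to evaluate a conserved first moment. His coefficient $R=-\sqrt\gamma\,e^{-k^2/4}$ comes from the real Ginibre ensemble [BB]. He also showed that for $\gamma=1$ the solution decays only like $1/x$. This suggests the following question: *without rapid decay, how much of a solution is determined by its long time asymptotics?*

Solutions with prescribed asymptotics have been constructed since the work of Ozawa [O]; see Shen and Wu [SWu] for a recent result. Uniqueness is proved there within classes defined by a polynomial rate of convergence. Chen [C] showed that an $L^2$ solution of NLS need not have a fixed asymptotic profile, and obtained asymptotics with a more general phase. For discrete analogues, different square summable potentials can have the same reflection coefficient [VY, TT], but this requires $\sup|R|=1$.

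A *solution of finite mass* is a limit of Schwartz solutions in $L^2(\mathbb R)$, locally uniformly in $t$. Every $L^2$ datum (real for MKdV) generates exactly one such solution [HKV, Theorem 1.1]. Our answer is that in this class the asymptotic state of a Schwartz solution determines $|R|$, but imposes no other restriction on a Schwartz state at the opposite end of time.

**Theorem 2.** *Let $q^-,q^+,q$ be nonzero Schwartz solutions of one of the equations (MKdV), (NLS). Let $R^\pm$ be the reflection coefficients of $q^\pm$.*

*(a) If a solution $\tilde q$ of finite mass satisfies $\|\tilde q(t)-q^\pm(t)\|_{L^2}\to0$ as $t\to\pm\infty$, then $|R^-|\equiv|R^+|$.*

*(b) If $|R^-|\equiv|R^+|$, there is a continuum of distinct smooth solutions $\tilde q$, each bounded in every $H^s$ uniformly in $t$, such that for every $s\ge0$*
$$\lim_{t\to-\infty}\|\tilde q(t)-q^-(t)\|_{H^s}=\lim_{t\to+\infty}\|\tilde q(t)-q^+(t)\|_{H^s}=0 .$$

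*(c) If $q^-=q^+=q$ and $\delta>0$, one can choose such a solution with $\tilde q\ne q$ and*
$$\limsup_{L\to\infty}\ \log L\int_{|x|>L}|\tilde q(x,0)|^2dx\le\delta .$$

*(d) If $\tilde q\ne q$ has finite mass and $\|\tilde q(t)-q(t)\|_{L^2}\to0$ as $t\to+\infty$, then*
$$\liminf_{L\to\infty}\ \log L\int_{|x|>L}|\tilde q(x,0)|^2dx>0,\qquad \liminf_{t\to+\infty}\ \log t\,\|\tilde q(t)-q(t)\|^2_{L^2}>0 .$$

The solutions $q^\pm$ may be arbitrarily small or large. For example, a smooth wave can arrive as $q$ and leave as $-q$, or as any translate of $q$. So the wave operators and the scattering operator are multivalued if they are defined by norm convergence alone.

**Corollary 3.** *Let $q\neq0$ be a Schwartz solution of MKdV, for instance that of [M] with $0<\gamma<1$. Let $u=q^2-q_x$ and $x_0\in\mathbb R$. Then the equation $u_t-6uu_x+u_{xxx}=0$ has a solution which, in every $H^s$, is asymptotic to $u(x,t)$ as $t\to-\infty$ and to $u(x-x_0,t)$ as $t\to+\infty$. The values of the conserved quantity $\int xu\,dx+3t\int u^2dx$ on these two asymptotic states differ by $x_0\|q\|_{L^2}^2$.*

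*Proof.* Translation multiplies $R$ by $e^{-2ikx_0}$. Apply (b) and the Miura map, and use $\int u=\int q^2$. ∎

**Remark 1** (heuristic, not used below). Let $\tau(y)$ be the initial mass in $|x|>y$, per unit of frequency near $k_0$. This mass shifts the phase in Theorem 1 by a multiple of
$$\operatorname{sgn}t\int_{|t|^{1/2}}^{|t|}\tau(y)\,\frac{dy}y .$$
If $\tau(y)$ is of order $1/\log y$, the shift can have a nonzero limit. Since the shifts at $\pm\infty$ are opposite, the coefficient of $\tilde q$ should satisfy $\tilde R^2=R^+R^-$. Only a sign remains free. We choose it as a rough function of $k$ whose roughness creates exactly the required tail.

**Remark 2.** The use of Hankel operators in Section 3.1 follows the approach of [AAK, VY]. The passage from $L^2$ to $L^p$ there is the familiar argument of Bojarski and Meyers. Correcting errors by ever faster oscillations, as in Section 5, is an idea going back to Nash.

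**Remark 3.** Part (c) shows that the first bound in (d) is sharp. We do not prove that the second is sharp. The focusing equations are not treated, nor is the case $\sup|R|=1$, which includes $\gamma=1$ in [M].

## 2. Solutions of finite mass, and proof of (a)

We use the Jost functions $A,B,A_-,B_-$, the coefficient $a$, and
$$f=\frac BA,\qquad f_-=\frac{B_-}{A_-},\qquad N=|A|^2-|B|^2,\qquad g=\frac{f_--\bar f}{1-ff_-}.$$
Their standard properties are listed in Section 7. Quantities belonging to $\tilde q$ carry a tilde when two solutions are compared. Constants $C,c>0$ may depend on the fixed solutions and on fixed compact intervals.

**Lemma 4.** *For $\eta=\operatorname{Im}z>0$, the values of $f,f_-,A,A_-,a$ at $z$ extend continuously to $q\in L^2$, and (7.1)–(7.3) remain valid. The map $q\mapsto\log a(z)$ is Lipschitz on the ball $4\|q\|_2^2\le\eta$.*

*Proof.* By (7.1) and $|f|\le1$,
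$$\|f-\tilde f\|_\infty\le\eta^{-1/2}\big(\|q-\tilde q\|_2+\|q\|_2\|f-\tilde f\|_\infty\big).$$
The same bound, with $\eta^{-1}$ in place of $\eta^{-1/2}$, holds for $\|f-\tilde f\|_{L^2(dx)}$. Together with (7.2), this proves the Lipschitz claim. Vitali's theorem extends the convergence of $f,f_-$ from large $\eta$ to all of $\mathbb C_+$. Moreover,
$$|f(x)|\le2\int_x^\infty e^{-2\eta(x'-x)}|q(x')|\,dx',\tag{2.1}$$
and similarly for $f_-$. Hence these functions are bounded in $L^2(dx)$ and vanish at $\pm\infty$. So (7.1) and (7.2) pass to the limit, and (7.3) follows by differentiation in $x$. ∎

The function $a$ is conserved for solutions of finite mass. Therefore $\|\tilde q(t)-q(t)\|_2\to0$ implies $\tilde a=a$, first for large $\eta$ and then in all of $\mathbb C_+$. In the situation of (a) we obtain $a^-=\tilde a=a^+$, whence $|R^-|=|R^+|$. This proves (a).

For $z\in\mathbb C_+$ let
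$$d\mu_z(\kappa)=\frac{\operatorname{Im}z\,d\kappa}{\pi|\kappa-z|^2}$$
be the Poisson measure, and let $\|\cdot\|_z$ be the norm of $L^2(\mu_z)$. Put $H_z=(\kappa-\bar z)H^2(\mathbb C_+)$. A Möbius map sending $z$ to $0$ identifies $H_z$ with the Hardy space of the disc.

**Lemma 5.** *Suppose that a solution of finite mass has the same $a$ as a Schwartz solution with coefficient $R$. Then the reflection coefficients of its Schwartz approximations converge locally in measure to a function $\tilde R$ with $|\tilde R|=|R|$. For every $x,t$, formulas (7.4), (7.5) hold with $\rho=\tilde Re^{2i\theta}$, and $A,B,A_-/a,B_-/a\in H_z$.*

*Proof.* Fix $x,t$, and index the approximations by $j$. By Lemma 4 and (7.6), $f_j^n\to f^n$ weakly in $L^2(dk)$ for each $n\ge1$, and
$$\sum_n n^{-1}\|f_j^n\|_2^2\to\sum_nn^{-1}\|f^n\|_2^2 .$$
Each term is weakly lower semicontinuous, so each term converges. Hence $f_j\to f$ in $L^2$. By Scheffé's lemma, $\log|A_j|\to-\frac12\log(1-|f|^2)$ in $L^1$.

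Thus (7.5) passes to the limit. Kolmogorov's weak type inequality gives $A_j\to A$ locally in measure on $\mathbb R$. The same holds for $B,A_-,B_-$, hence for $a$ and for $\rho=(B_-\bar A-A_-\bar B)/a$. This gives $\tilde R$ and (7.4).

Finally, $A/a=1/(A_-(1-ff_-))$ belongs to the Smirnov class, and on $\mathbb R$
$$|A/a|^2=\frac{1-|f_-|^2}{|1-ff_-|^2}\le\operatorname{Re}\frac{1+ff_-}{1-ff_-}\in L^1(\mu_z).$$
So $A/a\in H_z$, and likewise $A_-/a\in H_z$. The remaining claims follow because $a,f,f_-$ are bounded. ∎

The function $g$ is close to a windowed Fourier transform of $\bar q$. Let $q^*$ be the uncentred Hardy–Littlewood maximal function, and for $z=k+i\eta$ put
$$\mathcal S(x;z)=\eta\int_{\mathbb R}e^{-2\eta|x-x'|+2ik(x-x')}\,\bar q(x')\,dx' .$$

**Lemma 6.** *For $q\in L^2$ we have $|\mathcal S|+\eta|g|\le Cq^*(x)$ and $|\mathcal S+\eta g|\le C\eta^{-2}q^*(x)^3$.*

*Proof.* Put $\mu=q^*(x)/\eta$. By (2.1), $|f(x')|\le C\mu(1+\eta|x'-x|)$ for $x'\ge x$. The same bound holds for $f_-$ when $x'\le x$. Substitution into (7.1) gives $f_--\bar f=-\mathcal S/\eta+O(\mu^3)$. It remains to use $g-(f_--\bar f)=gff_-$ and $|g|\le|f|+|f_-|$. ∎

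## 3. Local analysis in the spectral variable

### 3.1. Functions $E_z(\rho)$, $G_z(\rho)$

Let $\Pi$ be the orthogonal projection of $L^2(\mu_z)$ onto $H_z^\perp=\{\bar F:F\in H_z,\ F(z)=0\}$. For measurable $\rho$ with $|\rho|\le r_0$, the antilinear operator $\Gamma F=\overline{\Pi(\rho F)}$ on $H_z$ has norm at most $r_0$. Hence the system
$$U=1-\Gamma V,\qquad V=-\Gamma U\tag{3.1}$$
has a unique solution in $H_z$. It is equivalent to the conditions
$$U(z)=1,\qquad V(z)=0,\qquad X:=\bar U+\rho V\in H_z,\qquad W:=\bar V+\rho U\in H_z .$$
By the same contraction bound, any $U_0,V_0\in H_z$ satisfy
$$\|U-U_0\|_z+\|V-V_0\|_z\le C\big(|U_0(z)-1|+|V_0(z)|+\|\Pi(\bar U_0+\rho V_0)\|_z+\|\Pi(\bar V_0+\rho U_0)\|_z\big).\tag{3.2}$$
Since $UX-VW=|U|^2-|V|^2$, we may define
$$E_z(\rho)=\|U\|_z^2-\|V\|_z^2=X(z),\qquad G_z(\rho)=W(z)/X(z).$$

**Lemma 7.**

1. *We have $1-r_0^2\le E_z\le1$. For a constant $\zeta$ with $|\zeta|=1$, $E_z(\zeta\rho)=E_z(\rho)$ and $G_z(\zeta\rho)=\zeta G_z(\rho)$.*
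2. *Uniformly in $z$, $|E_z(\rho)-E_z(\rho')|+|G_z(\rho)-G_z(\rho')|\le C\|\rho-\rho'\|_z^c$.*
3. *For a solution as in Lemma 5,*
$$N(z)=1/E_z(\rho),\qquad g(z)=e^{2i\arg A(z)}G_z(\rho),\tag{3.3}$$
$$\log N(z)\asymp\|\Pi\rho\|_z^2,\qquad \log\frac{|a(z)|^2}{N(z)}\asymp\|(1-\Pi)(a\rho)\|_z^2 .\tag{3.4}$$

*Proof.* 1. The decompositions $\rho U=W-\bar V$ and $U=1-\Gamma V$ are orthogonal. Therefore
$$E_z=\int(1-|\rho|^2)|U|^2d\mu_z+\|W\|_z^2,\qquad 1-E_z=\|V\|_z^2-\|\Gamma V\|_z^2 ,\tag{3.5}$$
which gives the bounds. Replacing $\rho$ by $\zeta\rho$ replaces $(U,V)$ by $(U,\bar\zeta V)$.

2. By the theorems of M. Riesz and Riesz–Thorin, there is $p>2$, independent of $z$, with $r_0\|\Pi\|_{L^p\to L^p}<1$. So $U,V$ are bounded in $L^p(\mu_z)$. Apply (3.2) with $(U_0,V_0)$ the solution for $\rho'$, and use Hölder's inequality.

3. Write $A_0=A(z)$, $B_0=B(z)$. By (7.4) and Lemma 5, $A=A_0-\Gamma B$ and $B=B_0-\Gamma A$. The unique solution of this system is
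$$A=A_0U+\bar B_0V,\qquad B=B_0U+\bar A_0V .$$
Thus $1=|A|^2-|B|^2=N(z)(|U|^2-|V|^2)$ on $\mathbb R$, and $N(z)E_z=1$. Also
$$A_-/a=\bar A_0X+B_0W,\qquad B_-/a=A_0W+\bar B_0X.$$
At $z$ this gives $f_-=(g'+\bar f)/(1+fg')$ with $g'=(A_0/\bar A_0)G_z$. Hence $g'=g$, and (3.3) is proved.

From $V=-\Gamma1+\Gamma^2V$ we get $\|V\|_z\asymp\|\Pi\rho\|_z$. With (3.5), this is the first relation in (3.4).

For the second, put $U_0=a/a(z)$, $V_0=-\Gamma U_0$ and $W_0=(1-\Pi)(\rho U_0)$. By (3.5),
$$E_z-|a(z)|^{-2}=\|(U-U_0)/a\|_z^2+\|W\|_z^2 .$$
Since $\|W-W_0\|_z\le\|U-U_0\|_z$, the right side is at least $c\|W_0\|_z^2$. On the other hand,
$$\bar V_0+\rho U_0=W_0,\qquad \bar U_0+\rho V_0=\big(\overline{a(z)}\,a\big)^{-1}+\rho\bar W_0 .$$
So (3.2) gives $\|U-U_0\|_z\le C\|W_0\|_z$, and the right side is at most $C\|W_0\|^2_z$. ∎

Write $F(k)=\int\hat F(\xi)e^{i\xi k}d\xi$. We call the support of $\hat F$ the spectrum of $F$, and denote by $\mathsf P_\pm$ the projections of $L^2(\mathbb R)$ onto $\pm\xi>0$.

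**Lemma 8.** *Let $q$ be a Schwartz solution. Let $\tilde R$ be measurable with $|\tilde R|=|R|$, and with $\tilde R(-k)=\overline{\tilde R(k)}$ in the case of MKdV. Then exactly one solution $\tilde q$ of finite mass has the same $a$ as $q$ and has reflection coefficient $\tilde R$. It is smooth and bounded in every $H^s$, it has the same mass as $q$, and*
$$\int_x^\infty|\tilde q|^2\le C\|\mathsf P_-\tilde\rho\|_2^2,\qquad\int_{-\infty}^x|\tilde q|^2\le C\|\mathsf P_+(a\tilde\rho)\|_2^2 .\tag{3.6}$$
*The constant depends only on $r_0$.*

*Proof.* First we prove (3.6) for Schwartz solutions. Take $z=i\eta$ with $\eta\to\infty$. Then $2\eta f\to q$ in $L^2(dx)$ and $\|f\|_\infty\to0$. By (7.3),
$$\eta\log N\to\int_x^\infty|q|^2,\qquad \eta\log(|a|^2/N)\to\int_{-\infty}^x|q|^2.$$
Now use (3.4) and $d\mu_z\le d\kappa/(\pi\eta)$. Here $\Pi\mathsf P_+=0$, while $(1-\Pi)\mathsf P_-(a\rho)$ is a constant of size $o(\eta^{-1/2})$.

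*Existence.* Choose real $\varphi_j\in C_c^\infty$, odd for MKdV, such that $R_j=Re^{i\varphi_j}\to\tilde R$ almost everywhere. The corresponding Schwartz solutions $q_j$ all have the same $a$. So they are uniformly bounded in every $H^s$, and by the equation so are their time derivatives.

For bounded $t$, the functions $R_je^{2it\omega}$ form a precompact set in $L^2$. By (3.6), the spatial tails of $q_j$ are then uniformly small. By the Arzelà–Ascoli theorem, a subsequence converges in every $H^s$, locally uniformly in $t$. The limit has all the stated properties.

*Uniqueness.* By (3.3), $\tilde R$ determines $N$. By (7.3) it determines $|f|$, hence $|A|$, hence $A$, since $A(i\infty)=1$. So it determines $g$. By Lemma 6, $-\eta g(x;i\eta)\to\overline{\tilde q(x)}$ for almost every $x$. ∎

### 3.2. Model problem

Fix a Schwartz function $\phi$ with $\int\phi=1$ and spectrum in $[-1,1]$. For bounded $b$ and $y\ne0$, let $b^y$ be the convolution of $b$ with $|y|\phi(|y|\,\cdot)$. The system (3.1) can be solved explicitly for a rapidly oscillating sign, and the answer depends only on the mean of the sign.

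**Lemma 9.** *Let $\epsilon:\mathbb R\to\{\pm1\}$ have period $1/\lambda$ and mean $m$. Let $|b|=1$, $0\le\beta\le\arcsin r_0$, $h=\operatorname{Im}z$ and $1/h\le|y|\le\lambda$. For $\rho(\kappa)=\sin\beta\;\epsilon(\kappa)\,b(\kappa)e^{2iy\kappa}$ we have*
$$-\log E_z(\rho)=-\log\cos\beta+\operatorname{sgn}y\,\log\cos(m\beta)+O\big(\|b-b^y\|_z^c+e^{-|y|h}\big).$$

*Proof.* Put $\zeta=e^{2\pi i\lambda\kappa}$. Write $\epsilon=m+v+\bar v$, where $v$ is analytic in $|\zeta|<1$ and vanishes at $\zeta=0$. Then $|\operatorname{Re}(v+m/2)|\le1/2$ in the disc.

Fix $p>2$ with $p\arcsin r_0<\pi$. Following Zygmund, apply the mean value theorem to $\operatorname{Re}e^{\pm ip\beta(v+m/2)}$. It shows that the circular means of $e^{\mp p\beta\operatorname{Im}v}$ are at most $1/\cos(p\beta/2)$. Since $|\zeta(z)|\le e^{-2\pi}$, the functions $e^{\pm i\beta v}$ belong to $H_z$ and are uniformly bounded in $L^p(\mu_z)$.

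Let $\beta_0=m\beta$ if $y>0$, and $\beta_0=0$ if $y<0$. Put
$$\vartheta=\beta v+\beta_0,\qquad\vartheta'=\beta v+m\beta-\beta_0 .$$
Then $\bar\vartheta+\vartheta'=\beta\epsilon$ on $\mathbb R$. Since $\cos\beta\epsilon=\cos\beta$ and $\sin\beta\epsilon=\epsilon\sin\beta$, the addition formulas give
$$\cos\bar\vartheta-\epsilon\sin\beta\sin\vartheta'=\cos\beta\cos\vartheta',\qquad \epsilon\sin\beta\cos\vartheta-\sin\overline{\vartheta'}=\cos\beta\sin\vartheta .\tag{3.7}$$
Set $F=b^ye^{2iy\kappa}$, $U_0=\cos\vartheta$ and $V_0=-\bar F\sin\vartheta'$.

- If $y>0$, then $F$ and $\zeta\bar F$ have spectrum in $[|y|,\infty)$, and $\sin\vartheta'$ is divisible by $\zeta$.
- If $y<0$, then $\bar F$ and $\zeta F$ have spectrum in $[|y|,\infty)$, and $\sin\vartheta$ is divisible by $\zeta$.

In both cases $V_0$ and $F\sin\vartheta$ belong to $H_z$. Also $V_0(z)$ and $U_0(z)-\cos\beta_0$ are $O(e^{-|y|h})$. By (3.7) and Hölder's inequality,
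$$\bar U_0+\rho V_0=\cos\beta\cos\vartheta',\qquad \bar V_0+\rho U_0=F\cos\beta\sin\vartheta,$$
up to errors of norm $O(\|b-b^y\|_z^c)$. Applying (3.2) to $(U_0,V_0)/\cos\beta_0$, we find, with the stated error,
$$E_z=X(z)=\frac{\cos\beta\,\cos(m\beta-\beta_0)}{\cos\beta_0}.\qquad∎$$

## 4. Analysis for $t\to\pm\infty$

Let $q$ be a nonzero Schwartz solution, and let $\tilde q$ be as in Lemma 8. By (3.3), the only quantity in $g$ that is not determined locally in $k$ is $\arg A$. To describe it, put $h=|t|^{-1/2}$, $x=-t\omega'(k_0)$, and for $K\ge1$ define
$$D(k_0,k)=\log\frac{\tilde N}{N}(x,t;k+ih),\qquad\Theta_{t,K}(k_0)=\frac1\pi\int_{\mathbb R}\frac{(k-k_0)\,D(k_0,k)}{(k-k_0)^2+K^2h^2}\,dk .$$

### 4.1. Estimates for $D$

Put
$$\mathcal O_h(k)=\|\tilde R-\tilde R(k)\|^2_{k+ih}+\|R-R(k)\|^2_{k+ih}.$$
This tends to $0$ at almost every $k$ as $h\to0$. The symbols $\tilde R(k)e^{2i\theta}$ and $R(k)e^{2i\theta}$ differ by a unimodular constant. Hence Lemma 7 and (7.3) give
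$$|D(k_0,k)|\le D_h(k):=\min\{C\mathcal O_h(k)^c,\ 2\log|a(k+ih)|\}.$$
Since $\log|a(\cdot+ih)|$ converges in $L^1(\mathbb R)$, we have $\|D_h\|_{L^1(\mathbb R)}\to0$.

Let $I\subset\Omega$ be a compact interval, and let $I'\subset\Omega$ be its closed $s_0$-neighbourhood. Write $s=|k-k_0|$. The range $s\ge s_0$ contributes $o(1)$ to $\Theta_{t,K}$. A set $\mathcal E\subset(0,s_0)$ of values of $s$ contributes, in $L^1(I)$, at most
$$C\,\|D_h\|_{L^1(I')}\int_{\mathcal E}\frac{ds}{s+h}.\tag{4.1}$$

For $k_0\in I$ and $0<s<s_0$, put $y=\partial_k\theta(x,t;k)$ and $b_0(\kappa)=e^{2i(\theta(x,t;\kappa)-y\kappa)}$. Then
$$\operatorname{sgn}y=\operatorname{sgn}\big(t(k-k_0)\big),\qquad|y|\asymp|t|s,\qquad\|b_0-b_0^y\|^2_{k+ih}\le Ch/s .\tag{4.2}$$
To prove the last bound, note that for $|\kappa-k|\le1$ and $|\sigma|\le h$,
$$|b_0(\kappa)-b_0(\kappa-\sigma)|\le C\frac{|\sigma|}h\Big(1+\frac{|\kappa-k|}h\Big).$$
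As $|b_0|=1$, it follows for all $\sigma$ that
$$\|b_0-b_0(\cdot-\sigma)\|_{k+ih}^2\le C(|\sigma|/h+h).\tag{4.3}$$
Averaging in $\sigma$ gives the bound in (4.2).

### 4.2. Distance between the two solutions

Define a measure on $\Omega$ by $d\mathfrak m=\frac4\pi\log|a|\,dk$ for MKdV and $d\mathfrak m=\frac2\pi\log|a|\,dk$ for NLS. By the trace formula, $\mathfrak m(\Omega)=\|q\|_2^2$.

**Lemma 10.** *Let $t\to+\infty$ or $t\to-\infty$ along a sequence. Suppose that for every fixed $K$ we have $\Theta_{t,K}\to\Theta$ locally in measure on $\Omega$, where $\Theta$ does not depend on $K$. Then along this sequence*
$$\|\tilde q(t)-q(t)\|_2^2\to\int_\Omega|\Xi-1|^2\,d\mathfrak m,\qquad\Xi=\frac{\tilde R}{R}\,e^{-i\Theta}.$$

*Proof.* Evaluate $A,g,\mathcal S$ at $z_0=k_0+i\eta$, where $\eta=(K+1)h$. Call a function of $k_0$ *negligible* if it tends to $0$ in measure on $I$ when first $|t|\to\infty$ and then $K\to\infty$.

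*Step 1.* Apply (7.5) on the line $\operatorname{Im}z=h$, with $2\log|A|=\log N-\log(1-|f|^2)$. This gives
$$\big|2\arg\tilde A-2\arg A+\Theta_{t,K}\big|\le\frac C{Kh}\int_{\mathbb R}\Big(\frac{|f|^2}{1-|f|^2}+\frac{|\tilde f|^2}{1-|\tilde f|^2}\Big)(x,t;k+ih)\,dk .$$
Integrate over $k_0\in I$, using $|dx|=|t|\omega''dk_0$ and (7.3). The result is at most
$$\frac{C}{K|t|h^2}\int\log|a(k+ih)|\,dk\le \frac CK.$$
So the left side is negligible.

*Step 2.* By Lemma 7, $G_{z_0}(\tilde\rho)-(\tilde R/R)(k_0)G_{z_0}(\rho)\to0$ for almost every $k_0$ and fixed $K$. By the maximal theorem, $q^*/h$ and $\tilde q^*/h$ are bounded in $L^2(I,dk_0)$. Step 1, (3.3) and Lemma 6 now show that $\eta(\tilde g-\Xi g)/h$ is negligible. Since
$$|\mathcal S+\eta g|/h\le CK^{-2}(q^*/h)^3,$$
and likewise for $\tilde q$, the function $(\tilde{\mathcal S}-\Xi\mathcal S)/h$ is negligible too.

*Step 3.* We have $\frac d{dx}\theta(x,t;k_0(x))=k_0$. So, when the stationary points of $x$ and $x'$ lie in $I'$,
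$$Z(x')=Z(x)e^{2ik_0(x)(x'-x)}+O\big(h^3(|x'-x|^2+|x'-x|\log|t|)\big).\tag{4.4}$$
Insert Theorem 1 and (4.4) into the definition of $\mathcal S$. The remaining $x'$ contribute an exponentially small amount. For MKdV, the leading part of $\bar Z$ contributes $O(h\eta^2)$, because $k_0$ is bounded away from $0$. Hence, on $I$,
$$\mathcal S=Z+O(hK^{-2})+o(h).$$
It follows that $(\tilde{\mathcal S}-\Xi Z)/h$ is negligible. Being bounded in $L^2(I)$, it tends to $0$ in $L^1(I)$ in the same iterated limit.

*Step 4.* Let $\chi\in C_c^\infty(I)$ and $Y=\chi(k_0)Z$, extended by zero. The function $Y$ also satisfies (4.4). Fubini's theorem and the Cauchy–Schwarz inequality therefore give
$$\int\bar Y\tilde{\mathcal S}\,dx=\int\bar Y\,\overline{\tilde q}\,dx+O(K^{-2})+o(1).$$
Together with Step 3, this yields $\int\bar Y\overline{\tilde q}\,dx\to\frac2\pi\int\chi\,\Xi\log|a|\,dk$. By Theorem 1,
$$\operatorname{Re}\int\chi(k_0)\,q\,\overline{\tilde q}\,dx\to\int\chi\operatorname{Re}\Xi\,d\mathfrak m .$$
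By linearity this holds for all real $\chi\in C_c^\infty(\Omega)$. The case $\tilde q=q$ shows that $\int(1-\chi)|q|^2dx\to\int(1-\chi)\,d\mathfrak m$. So we may let $\chi$ increase to $1$ on $\Omega$. Since $\|\tilde q\|_2^2=\|q\|_2^2=\mathfrak m(\Omega)$, the lemma follows. ∎

## 5. Construction of the reflection coefficient, and proof of (b), (c)

### 5.1. Functions $\epsilon(k)$, $\psi(k)$

Let $|R^-|=|R^+|=\sin\beta$ with $0\le\beta<\pi/2$. Choose a smooth real $\psi_0$ on $\Omega$ with $R^-=R^+e^{2i\psi_0}$. Choose any bounded measurable $\psi_*\ge0$ on $\Omega$ with $\psi_*\equiv\psi_0\pmod{2\pi}$, and any $l_0\ge1$. Put
$$\lambda_l=2^{2^l},\qquad l\ge1 .$$

We define functions $P_l\ge0$ and signs $\epsilon_l$ on $\Sigma$ recursively. Write $\epsilon_{<l}=\prod_{j<l}\epsilon_j$. For $l<l_0$ put $P_l=0$. For $l\ge l_0$ take the function equal to
$$\min\Big\{l,\ \frac{\pi\,(\psi_*+\pi\mathbf 1_{\{\epsilon_{<l}=-1\}})}{4\beta\tan\beta}\Big\}$$
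on $\Omega$ and to $0$ elsewhere, and let $P_l$ be its average over each dyadic interval of length $2^{-l}$. Put
$$p_l=\frac{P_l}{\log\lambda_l}<1,\qquad\epsilon_l(k)=\begin{cases}-1,&\text{if the fractional part of }\lambda_lk\text{ is less than }p_l(k),\\ \ \ 1,&\text{otherwise.}\end{cases}$$
For MKdV, extend the signs to even functions.

Since $p_l\le Cl2^{-l}$, the Borel–Cantelli lemma shows that $\epsilon=\prod_l\epsilon_l$ is defined almost everywhere. On $\Omega$ set
$$\psi=\psi_*+\pi\mathbf 1_{\{\epsilon=-1\}},\qquad\tilde R=\epsilon\,R^+e^{i\psi_0}.$$
Put $\tilde R=0$ on $\Sigma\setminus\Omega$, and for MKdV extend $\tilde R$ by symmetry. Then
$$\tilde R=R^+e^{i\psi}=R^-e^{-i\psi}\quad\text{on }\Omega.\tag{5.1}$$
On each compact interval in $\Omega$, the $P_l$ are uniformly bounded, and
$$P_l\to\frac{\pi\psi}{4\beta\tan\beta}\quad\text{in }L^1.\tag{5.2}$$
Let $\tilde q$ be the solution given by Lemma 8.

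### 5.2. The limit of the phase

**Lemma 11.** *Let $q$ be either $q^+$ or $q^-$. For every fixed $K$, $\Theta_{t,K}\to\pm\psi$ locally in measure on $\Omega$ as $t\to\pm\infty$.*

*Proof.* Put $\Lambda=\exp\big((\log\log|t|)^2\big)$. Call $s=|k-k_0|$ *regular* if
$$\Lambda h\le s\le\Lambda^{-1}\qquad\text{and}\qquad\Lambda\lambda_{n-1}\le|t|s\le\lambda_n/\Lambda\ \text{ for some }n .$$
In that case $|t|^{1/2}\le\lambda_n\le t^2$, so $2^n\asymp\log|t|$.

*Step 1: the other values of $s$.* At most two of the $\lambda_l$ lie in $[|t|^{1/2},|t|]$. So the irregular $s\in(0,s_0)$ have measure $O(\log\Lambda)$ with respect to $ds/(s+h)$. For small $\sigma$,
$$\int_{I'}|\epsilon(k+\sigma)-\epsilon(k)|\,dk\le C\sum_l\min\{l2^{-l},\lambda_l|\sigma|\}\le C\,\big(\log(1/|\sigma|)\big)^{-1/2}.$$
Hence $\int_{I'}\mathcal O_h\le C(\log|t|)^{-1/2}$, and $\|D_h\|_{L^1(I')}\le C(\log|t|)^{-c}$. By (4.1), the irregular $s$ contribute $o(1)$ in $L^1(I)$.

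*Step 2: reduction to the model problem.* Choose $n_1$ with $2^{n_1}\asymp\Lambda^{1/2}$. Discard the points $k_0$ within $2/\Lambda$ of $2^{-n_1}\mathbb Z$; they form a subset of $I$ of measure $O(\Lambda^{-1/2})$. Let $s$ be regular and $z=k+ih$. Then $p_l(\kappa)=p_l(k_0)$ whenever $l\le n_1$ and $|\kappa-k|\le1/\Lambda$.

Let $\epsilon_*$ be the product $\prod_{n\le l\le n_1}\epsilon_l$, formed on all of $\mathbb R$ with the constants $p_l(k_0)$ in place of $p_l$. It has period $1/\lambda_n$. For $l>n_1$ we have $\lambda_lh\ge1$, so $\mu_z\{\epsilon_l=-1\}\le Cl2^{-l}$. Also $\mu_z\{|\kappa-k|>1/\Lambda\}\le Ch\Lambda$, and $R^+e^{i\psi_0}$ is smooth near $k$. Thus, for a unimodular constant $\zeta$,
$$\big\|\tilde\rho-\zeta\sin\beta(k)\;\epsilon_*\,b\,e^{2iy\kappa}\big\|_z\le C\Lambda^{-c},\qquad b=\epsilon_{<n}\,b_0 .$$

The sign $\epsilon_l$ has a bounded number of jumps in each interval of length $1/\lambda_l$. Therefore
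$$\|\epsilon_l-\epsilon_l(\cdot-\sigma)\|_z^2\le C|\sigma|(\lambda_l+1/h).$$
Together with (4.3) and the regularity of $s$, this gives $\|b-b^y\|_z\le Cn\Lambda^{-1/2}$. Moreover, $c\Lambda/h\le|y|\le\lambda_n$.

So Lemmas 7 and 9 apply to $\tilde\rho$. They apply to $\rho$ as well, with all signs equal to $1$. If $m$ denotes the mean of $\epsilon_*$, we obtain
$$D(k_0,k)=\operatorname{sgn}y\,\log\frac{\cos m\beta(k)}{\cos\beta(k)}+O(\Lambda^{-c}).\tag{5.3}$$

*Step 3: the mean.* For $l<l'$, the corresponding factors of $\epsilon_*$ are both negative on a set of density at most $p_{l'}(p_l+\lambda_l/\lambda_{l'})$. Since $p_l(k_0)\le C2^{-l}$, it follows that
$$1-m=2\sum_{l\ge n}p_l(k_0)+O\big((\log|t|)^{-2}\big).$$
Expanding (5.3) at $m=1$, we find
$$D(k_0,k)=2\operatorname{sgn}\big(t(k-k_0)\big)\,(\beta\tan\beta)(k_0)\sum_{l:\,\lambda_l>|t|s}p_l(k_0)+O\big((\log|t|)^{-2}\big).$$

*Step 4: integration.* For regular $s$, the kernel in $\Theta_{t,K}$ equals $(1+O(K^2\Lambda^{-2}))/(k-k_0)$. The last sum is $O(1/\log|t|)$ for all $s\ge h$. So we may integrate the main term over all $h\le s\le1$, with an error $o(1)$. The two sides of $k_0$ contribute equally. Hence, up to a term tending to $0$ in measure,
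$$\Theta_{t,K}=4\operatorname{sgn}t\;\beta\tan\beta\sum_lw_lP_l,\qquad w_l=\frac{\min\{\ell,(\log\lambda_l-\ell)_+\}}{\log\lambda_l},\quad\ell=\tfrac12\log|t| .$$

Let $j$ be the first index with $\log\lambda_j\ge\ell$. Then
$$w_l=0\ \ (l<j),\qquad w_j=1-\frac{\ell}{\log\lambda_j},\qquad w_l=\frac{\ell}{\log\lambda_l}\ \ (l>j).$$
Because $\log\lambda_{l+1}=2\log\lambda_l$, we have exactly $\sum_lw_l=1$ for all large $|t|$. Since $j\to\infty$, the lemma follows from (5.2). ∎

### 5.3. Proof of (b)

By (5.1) and Lemma 11, $\Xi=1$ when $\tilde q$ is compared with $q^+$ at $+\infty$, and also when it is compared with $q^-$ at $-\infty$. Lemma 10 gives both limits in $L^2$. Interpolation with the uniform Sobolev bounds gives them in every $H^s$.

With $q^\pm$ and $\psi_0$ fixed, $\tilde q$ determines $\tilde R$, and hence $\epsilon$ on $\Omega$. By Lemma 11 it also determines the real function $\psi$, and therefore $\psi_*$. The choices $\psi_*+2\pi\mathbf 1_J$, with $J$ an interval in $\Omega$, thus give a continuum of distinct solutions. This proves (b).

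### 5.4. Proof of (c)

Take $\psi_0=0$ and $\psi_*=2\pi\mathbf 1_J$, where $J$ is a dyadic interval of length $2^{-l_0}$ inside a fixed compact interval in $\Omega$. Then $\tilde R=\epsilon R$. We have $\tilde q\ne q$, since the limit in Lemma 11 is not zero.

By induction, $P_l=0$ on $\Sigma\setminus J$. On $J$ we have $P_l\le C$, with $C$ independent of $J$. Hence, for small $\sigma$,
$$\|\epsilon(\cdot+\sigma)-\epsilon\|_2^2\le C|J|\sum_l\min\{2^{-l},\lambda_l|\sigma|\}\le\frac{C|J|}{\log(1/|\sigma|)} .$$
For any $F\in L^2$,
$$\int_{|\xi|>2L}|\hat F|^2d\xi\le C\sup_{|\sigma|\le1/L}\|F(\cdot+\sigma)-F\|_2^2.$$
Apply this to $\epsilon R$ and $\epsilon aR$, and use (3.6). We get
$$\int_{|x|>L}|\tilde q(x,0)|^2dx\le\frac{C|J|}{\log L}+\frac C{L^2}.$$
Taking $|J|$ small proves (c).

## 6. Estimate of the phase, and proof of (d)

Let $\|\tilde q(t)-q(t)\|_2\to0$ as $t\to+\infty$. By Section 2, $\tilde a=a$, so $\tilde q$ is one of the solutions of Lemma 8. Put
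$$\tau(L,t)=\int_{|x|>L}|\tilde q(x,t)|^2dx.$$

**Lemma 12.** *If $|t_0|\le L^{1/4}$ and $h=L^{-2}$, then $\int_{I'}\mathcal O_h\,dk\le C(\tau(L,t_0)+L^{-1})$.*

*Proof.* We work at the time $t_0$ and at $z=i$. By (7.2) and (2.1), $(1-|\tilde f|^2)^{-1}\le|\tilde A|^2\le C$. So (7.3) and (2.1) give
$$\log\tilde N\big|_{x=L}\le C\tau,\qquad\log(|a|^2/\tilde N)\big|_{x=-2L}\le C(\tau+e^{-L}).$$
Division by $\sqrt\pi(k+i)$ maps $L^2(\mu_i)$ unitarily onto $L^2(\mathbb R)$, and $H_i$ onto $H^2(\mathbb C_+)$. Put $F=\tilde Re^{2it_0\omega}/(k+i)$. The lower bounds in (3.4) yield
$$\int_{\xi<-2L}|\hat F|^2d\xi+\int_{\xi>4L}|\widehat{aF}|^2d\xi\le C(\tau+e^{-L}).$$

Let $\chi\in C_c^\infty(\mathbb R)$ equal $1$ near $I'$. Then $S:=\chi\tilde R=m_1F=m_2\,aF$, where $m_1=\chi\,(k+i)e^{-2it_0\omega}$ and $m_2=m_1/a$. These multipliers are uniformly bounded, and two integrations by parts give
$$\int_{|\xi|>L}|\hat m_{1,2}|\,d\xi\le C(1+|t_0|)^2/L\le CL^{-1/2}.$$
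By Young's inequality, $\int_{|\xi|>5L}|\hat S|^2\le C(\tau+L^{-1})$. Finally, Plancherel's theorem gives
$$\int_{I'}\mathcal O_h\,dk\le Ch+C\int\min\{1,h|\xi|\}\,|\hat S|^2d\xi\le C(\tau+L^{-1}).\qquad∎$$

**Lemma 13.** *Suppose that $\log(1/h)\int_{I'}\mathcal O_h\,dk\to0$ along a sequence $t=h^{-2}\to\infty$. Then, for every fixed $K$, $\Theta_{t,K}\to0$ in $L^1(I)$ along this sequence.*

*Proof.* Fix $M>1$. By Section 4.1, the ranges $s\le Mh$ and $s\ge s_0$ contribute $o(1)$. Let $Mh<s<s_0$ and $z=k+ih$.

If $y>0$, then $b_0^ye^{2iy\kappa}\in H_z$. By (4.2) and the first relation in (3.4), both $\log N$ and $\log\tilde N$ are at most $C(\mathcal O_h(k)+h/s)$.

If $y<0$, then $b_0^ye^{2iy\kappa}$ lies in $H_z^\perp$ up to a constant $O(e^{-|y|h})$. Also $\|a-a(k)\|_z^2\le Ch$. The second relation in (3.4) then gives the same bound for $\log(|a|^2/N)$ and $\log(|a|^2/\tilde N)$.

In both cases $|D(k_0,k)|\le C(\mathcal O_h(k)+h/s)$. Therefore
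$$\|\Theta_{t,K}\|_{L^1(I)}\le C\log(1/h)\int_{I'}\mathcal O_h\,dk+\frac CM+o(1).$$
Since $M$ is arbitrary, the lemma follows. ∎

Suppose now that one of the two lower limits in (d) is zero. Then there are $L_j\to\infty$ and $|t_j|\le L_j^{1/4}$ with
$$\tau(L_j,t_j)\log L_j\to0 .$$
For the first lower limit, take $t_j=0$. For the second, take a sequence $t_j$ realising it and put $L_j=t_j^4$. Formula (3.6), applied to the Schwartz solution $q$, then gives
$$\tau(L_j,t_j)\le2\|\tilde q(t_j)-q(t_j)\|_2^2+Ct_j^2L_j^{-2}.$$

By Lemmas 12 and 13, $\Theta_{t,K}\to0$ along the sequence $t=L_j^4$, which does not depend on $I$. Lemma 10 gives
$$\int_\Omega|\tilde R/R-1|^2\,d\mathfrak m=0 .$$
Hence $\tilde R=R$, and $\tilde q=q$ by Lemma 8. This proves (d).

## 7. One-pager on the Zakharov–Shabat system

For Schwartz potentials the following facts are classical [BC, FT]. The system
$$\Phi_x+iz\sigma_3\Phi=-\begin{pmatrix}0&q\\\bar q&0\end{pmatrix}\Phi,\qquad\sigma_3=\operatorname{diag}(1,-1),$$
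has Jost solutions $(B,A)^Te^{izx}$ and $(A_-,B_-)^Te^{-izx}$. They are normalised by $(A,B)\to(1,0)$ as $x\to+\infty$ and $(A_-,B_-)\to(1,0)$ as $x\to-\infty$. The four functions $A,B,A_-,B_-$ and the Wronskian $a=AA_--BB_-$ are bounded and analytic in $\mathbb C_+$.

For $\eta=\operatorname{Im}z>0$ we have $|A|,|A_-|\ge1$ and $|f|,|f_-|<1$. The differential equation gives
$$f(x)=\int_x^\infty e^{2iz(x'-x)}(q-\bar qf^2)\,dx',\qquad f_-(x)=-\int_{-\infty}^xe^{2iz(x-x')}(\bar q-qf_-^2)\,dx',\tag{7.1}$$
$$A=\exp\int_x^\infty\bar qf,\qquad A_-=\exp\Big(-\int_{-\infty}^xqf_-\Big),\qquad a=AA_-(1-ff_-)=\exp\int_{\mathbb R}\bar qf,\tag{7.2}$$
$$\log N=4\eta\int_x^\infty\frac{|f|^2\,dx'}{1-|f|^2},\qquad\log\frac{|a|^2}N=4\eta\int_{-\infty}^x\frac{|f|^2\,dx'}{1-|f|^2}.\tag{7.3}$$

On the real line, with $\rho=Re^{2i\theta}$,
$$\frac{A_-}a=\bar A+\rho B,\qquad\frac{B_-}a=\bar B+\rho A,\qquad|A|^2-|B|^2=|A_-|^2-|B_-|^2=1 .\tag{7.4}$$
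The first two relations are the jump condition of Riemann–Hilbert problem 1, whose solution in $\mathbb C_+$ is $\begin{pmatrix}A_-/a&B\\B_-/a&A\end{pmatrix}$. For $\operatorname{Im}z>h\ge0$,
$$\log A(z)=\frac1{\pi i}\int_{\mathbb R}\frac{\log|A(k+ih)|}{k+ih-z}\,dk .\tag{7.5}$$
The same formula holds for $A_-$ and $a$. The function $a$ is smooth and Lipschitz on $\mathbb R$, where $|a|^{-2}=1-|R|^2$. So $a$ and $|R|$ determine each other.

The trace formula is $\|q\|_2^2=\frac2\pi\int_{\mathbb R}\log|a|\,dk$. Its half-line version is
$$-\int_{\mathbb R}\log(1-|f(x;k)|^2)\,dk=\pi\int_x^\infty|q|^2,\tag{7.6}$$
and likewise for $f_-$ on $(-\infty,x)$. Identity (7.6) holds for every $q\in L^2$ [SW, D].

The map $q(\cdot,0)\mapsto R$ is a bijection from the Schwartz class onto the Schwartz functions with $\sup|R|<1$. Real potentials correspond to $R(-k)=\overline{R(k)}$. Both flows conserve $a$ and multiply $R$ by $e^{2it\omega}$. The higher polynomial conservation laws are moments of $\log|a|$, and they bound every $H^s$ norm of a Schwartz solution in terms of $a$ alone.

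## References

[AAK] V. M. Adamyan, D. Z. Arov, M. G. Krein, Infinite Hankel matrices and generalized Carathéodory–Fejér and I. Schur problems, *Funct. Anal. Appl.* 2 (1968).

[BB] J. Baik, T. Bothner, The largest real eigenvalue in the real Ginibre ensemble and its relation to the Zakharov–Shabat system, *Ann. Appl. Probab.* 30 (2020).

[BC] R. Beals, R. Coifman, Scattering and inverse scattering for first order systems, *Comm. Pure Appl. Math.* 37 (1984).

[C] X. Chen, Failure of fixed-profile modified scattering and generalized modified scattering for the 1D defocusing cubic NLS, arXiv:2608.02534.

[D] S. Denisov, Continuous analogs of polynomials orthogonal on the unit circle and Krein systems, *Int. Math. Res. Surv.* (2006).

[DIZ] P. Deift, A. Its, X. Zhou, Long-time asymptotics for integrable nonlinear wave equations, in *Important Developments in Soliton Theory*, Springer, 1993.

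[DZ] P. Deift, X. Zhou, A steepest descent method for oscillatory Riemann–Hilbert problems. Asymptotics for the MKdV equation, *Ann. of Math.* 137 (1993).

[FT] L. Faddeev, L. Takhtajan, *Hamiltonian Methods in the Theory of Solitons*, Springer, 1987.

[HKV] B. Harrop-Griffiths, R. Killip, M. Vişan, Sharp well-posedness for the cubic NLS and mKdV in $H^s(\mathbb R)$, *Forum Math. Pi* 12 (2024), e6.

[M] A. Minakov, On the solution of the Zakharov–Shabat system, which arises in the analysis of the largest real eigenvalue in the real Ginibre ensemble, arXiv preprint, 2019.

[O] T. Ozawa, Long range scattering for nonlinear Schrödinger equations in one space dimension, *Comm. Math. Phys.* 139 (1991).

[SW] J. Sylvester, D. Winebrenner, Linear and nonlinear inverse scattering, *SIAM J. Appl. Math.* 59 (1998).

[SWu] J. Shen, Y. Wu, Modified wave operators for the critical long-range nonlinear Schrödinger equation, arXiv:2611.31754.

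[TT] T. Tao, C. Thiele, Nonlinear Fourier analysis, arXiv:1201.5129.

[VY] A. Volberg, P. Yuditskii, On the inverse scattering problem for Jacobi matrices with the spectrum on an interval, a finite system of intervals or a Cantor set of positive length, *Comm. Math. Phys.* 226 (2002).

[ZM] V. Zakharov, S. Manakov, Asymptotic behavior of nonlinear wave systems integrated by the inverse scattering method, *Sov. Phys. JETP* 44 (1976).

---

**Correction to Lemma 11, Step 4.** The displayed formula there omits the factor $1/\pi$ from the definition of $\Theta_{t,K}$. It should read
$$\Theta_{t,K}=\frac4\pi\,\operatorname{sgn}t\;\beta\tan\beta\sum_lw_lP_l .$$
With (5.2), this gives the stated limit $\pm\psi$. No statement changes.
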